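# An Almost-Linear Time Primal-Dual Scheme for the Directed Cut Relaxation of the Steiner Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the directed (bidirected) cut relaxation of the Steiner problem in undirected networks can be solved to any fixed accuracy in almost-linear time, regardless of the number $r$ of terminals. For a network with $e$ edges and polynomially bounded positive integer costs, a deterministic algorithm computes a feasible dual solution of at least $1-\epsilon$ times the optimal value in time $(e/\epsilon^4)^{1+o(1)}$. To our knowledge, all earlier methods for reaching this accuracy need time $\Omega(re)$. A feasible fractional primal solution within a factor $1+\epsilon$ of the lower bound can be found in time $2^{O(1/\epsilon)}e^{1+o(1)}$.

Under the Strong Exponential Time Hypothesis, an error has to be allowed: the exact value cannot be computed in time $O((re)^{1-\eta})$ for any $\eta>0$, even if all costs are 1 or 2.

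**Keywords:** Steiner problem; bidirected cut relaxation; lower bound; primal-dual; approximation scheme; minimum-cost flow

## 1 Introduction

In the Steiner problem in networks, a given set of terminals in a weighted graph is to be connected as cheaply as possible. Exact algorithms and reduction tests for this $\mathcal{NP}$-hard problem depend on lower bounds, and the standard source of such bounds is the directed cut relaxation $LP_C$. Since solving it is expensive, one usually settles for a feasible dual solution found by the dual ascent of Wong [21] (see for example [15]).

Polzin and Vahdati Daneshmand [17] investigated what can be guaranteed for such bounds. They showed that Wong's bound can be arbitrarily far from the value $v(LP_C)$ of the relaxation, and they gave an algorithm with running time $O(re\log n)$ which loses at most a factor of two. They also asked whether an efficient strategy can always deliver better bounds, or even $v(LP_C)$, and proved that no choice of components in Wong's scheme always reaches this value.

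Much has since been learned about the strength of the relaxation. Byrka, Grandoni and Traub [4] proved that its integrality gap is below 2. Paschmanns and Traub [16] lowered the bound to 1.898, and showed that a broad class of dual growth procedures cannot certify a ratio below $12/7$. These procedures are only guaranteed to reach a constant fraction of $v(LP_C)$.

To come arbitrarily close to $v(LP_C)$, all methods known to us either work with a program of size $\Omega(re)$, such as the equivalent multicommodity flow formulation [21], or solve a flow problem in the whole network for each terminal. The same holds for the subgradient method of [12] for the related multicast problem, and the recent multicommodity flow schemes of [8] also pay for every commodity. With many terminals, this means at least quadratic time in sparse networks. A nearly linear time scheme is known for the Held–Karp bound [7], which is based on undirected cuts.

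In this paper we remove the factor $r$. For polynomially bounded integer costs, we compute a feasible dual solution of value at least $(1-\epsilon)v(LP_C)$, together with its reduced costs, in deterministic time $(e/\epsilon^4)^{1+o(1)}$. This answers the question of [17] up to an arbitrarily small error.

In section 2, we prove that some optimal dual solution has little overlap: its cuts can be distributed among the terminals so that those belonging to terminals of distance scale $2^j$ cover each vertex with total weight at most $2^j$. In section 3, we use this to treat all terminals with flow computations of nearly linear total size. Section 4 contains the algorithm and the main theorem. In section 5, we construct a matching fractional primal solution, at the price of an exponential dependence on $1/\epsilon$. In section 6, we show that the Strong Exponential Time Hypothesis (SETH) excludes an almost-linear time algorithm for the exact value. Some remarks follow in section 7, and the technical details concerning flows and arithmetic are proved in an appendix.

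### Preliminaries

We mostly follow the notation of [17]. Let $G=(V,E,c)$ be a connected simple undirected network with $n$ vertices, $e$ edges and integer costs between 1 and $U$. Distances are denoted by $d_G$, and $vol(X)$ is the sum of the degrees in $X\subseteq V$. The set $R$ of $r\ge2$ **terminals** contains a root $z_1$, and $R_1:=R\setminus\{z_1\}$. The set $A$ contains two arcs $[u,v]$ and $[v,u]$ for each edge, both with the cost of that edge. The set of arcs entering $W\subseteq V$ is $\delta^-(W)$. For a vector $x$ and a set $B$ of indices, we write $x(B):=\sum_{b\in B}x_b$. Further, $s^+:=\max\{s,0\}$, and $\log$ is the binary logarithm.

A **Steiner cut** is a set $W\subseteq V\setminus\{z_1\}$ containing a terminal. The relaxation and its dual are:

$$\boxed{LP_C}\quad \min\ c\cdot x\quad\text{s.t.: } x(\delta^-(W))\ge1\quad(W\text{ Steiner cut});\quad x\ge0.$$

$$\boxed{DLP_C}\quad \max\sum_{W\text{ Steiner cut}}y_W\quad\text{s.t.: }\sum_{W:\ a\in\delta^-(W)}y_W\le c_a\quad(a\in A);\quad y\ge0.$$

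We abbreviate their common value $v(LP_C)$ by $\lambda$. Our algorithms use two known results.

**(F1)** A Steiner tree $T$ with $c(T)\le2\lambda$ can be computed in time $O(e+n\log n)$ ([13, 9]; see also [17, section 2]). We fix such a tree and put $M:=2c(T)$, so that
$$2\lambda\le M\le4\lambda.$$

**(F2)** Consider a directed network with $m$ arcs whose demands, capacities and costs are integers of absolute value at most $C$, where $C\ge2$. An integral minimum-cost flow in it can be computed deterministically in time $m^{1+o(1)}\log^2C$ [3].

We represent dual solutions by potentials. A **potential** is a function $p:V\to\mathbb R_{\ge0}$ with $p(z_1)=0$ and $|p(u)-p(v)|\le c_{uv}$ for every edge. Its support is $supp\,p:=\{v\mid p(v)>0\}$. For an arc $a=[u,v]$, let $\nabla p(a):=(p(v)-p(u))^+$. A **system** $\mathbf p=(p_t)_{t\in R_1}$ consists of one potential for each terminal in $R_1$, and we define
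$$val(\mathbf p):=\sum_{t\in R_1}p_t(t),\qquad load(\mathbf p):=\sum_{t\in R_1}\nabla p_t\in\mathbb R^A.$$

**Lemma 1** A system with $load(\mathbf p)\le\Gamma c$, $\Gamma>0$, defines a feasible solution of $DLP_C$ with value $val(\mathbf p)/\Gamma$.

**Proof:** For $0\le\theta<p_t(t)$, the set $\{v\mid p_t(v)>\theta\}$ is a Steiner cut. Let $\Gamma y_W$ be the measure of those $\theta$ which yield $W$, summed over all $t$. The value of $y$ is as claimed. An arc $a=[u,v]$ enters the set belonging to $t$ and $\theta$ only if $p_t(u)\le\theta<p_t(v)$. So $t$ contributes at most $\nabla p_t(a)/\Gamma$ to the constraint of $a$. □

The cuts of one terminal are nested, so they can all be read off from a list of $supp\,p_t$ sorted by value. Dual solutions will be returned in this form.

## 2 Directed Cuts: Optimal Dual Solutions with Little Overlap

First we assign a distance scale to each terminal. Walk around $T$, starting at $z_1$ and traversing each edge twice, and let $s(t)$ be the length travelled when the terminal $t$ is first reached. These positions are distinct integers in $[0,M)$, and $d_G(t,t')\le|s(t)-s(t')|$.

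For $j\ge0$, let $D_j$ contain the first terminal (if any) of each interval $[i2^j,(i+1)2^j)$, $i=0,1,\dots$. With $J:=\lceil\log M\rceil$, we have $R=D_0\supseteq D_1\supseteq\cdots$ and $D_j=\{z_1\}$ for $j\ge J$. The **levels** $Z_j:=D_{j-1}\setminus D_j$, $1\le j\le J$, partition $R_1$, and
$$d_G(D_j,t)<2^j\quad(t\in R,\ j\ge0),\qquad\qquad 2^j|Z_j|\le2M.\tag{1}$$
The second inequality holds because the numbers $\lfloor s(t)/2^{j-1}\rfloor$, $t\in Z_j$, are distinct positive integers not exceeding $M/2^{j-1}$.

An arbitrary optimal dual solution can have much overlap. On a path of $n$ terminals with unit costs, rooted at one end, the $n-1$ proper suffixes form an optimal solution, and all of them contain the last vertex. Here the singletons would do equally well. To obtain such an improvement in general, we add sets containing the root until all vertices are covered equally often, and then we uncross. Equal coverage is the normalization underlying the simplex embeddings of Chakrabarty, Devanur and Vazirani [6]. On the terminals, the resulting structure resembles the merge plans of [16].

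**Lemma 2** There are positive integers $Q,H$ and a multiset $\mathcal F$ of subsets of $V$ such that:

(a) $\mathcal F$ has $Q\lambda+H$ members, each containing a terminal;

(b) every vertex lies in exactly $H$ members;

(c) every arc $a$ enters at most $Qc_a$ members;

(d) any two members with a common terminal are nested.

**Proof:** Take a rational optimal solution $y$ of $DLP_C$ and choose $Q$ such that $Qy$ is integral. Begin with $Qy_W$ copies of each Steiner cut $W$. Let $Y(v)$ be the number of these sets containing $v$, and $m_{uv}\le Qc_{uv}$ the number entered by $[u,v]$. Then $Y(z_1)=0$ and $Y(u)-Y(v)=m_{vu}-m_{uv}$.

Put $H:=\max_vY(v)$ and add the sets $\{v\mid Y(v)<i\}$ for $i=1,\dots,H$. They all contain $z_1$, and $v$ lies in $H-Y(v)$ of them. This gives (a) and (b). The arc $[u,v]$ enters $(Y(u)-Y(v))^+$ of the new sets, so altogether it enters
$$m_{uv}+(m_{vu}-m_{uv})^+=\max\{m_{uv},m_{vu}\}$$
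members. Since the costs are symmetric, (c) holds.

As long as two members $W,W'$ violate (d), replace them by $W\cap W'$ and $W\cup W'$. Both new sets contain a terminal, each vertex is covered as often as before, and no arc enters the new pair more often than the old one. The sum of the squared sizes of the members increases strictly, so the process terminates. □

**Theorem 3** There is a system $\mathbf p^*$ with $val(\mathbf p^*)=\lambda$ and $load(\mathbf p^*)\le c$ such that
$$\sum_{t\in Z_j}p^*_t(v)\le2^j\qquad\text{for all }v\in V,\ 1\le j\le J.$$

**Proof:** Arrange the members of $\mathcal F$ in a fixed order of nondecreasing size. By (b) and (d), the members containing a terminal $t$ form, in this order, a chain $C_t(1)\subseteq\dots\subseteq C_t(H)$. If $W$ is the member $C_t(i)$, then the later members which include $W$ are exactly $C_t(i+1),\dots,C_t(H)$. So $i$ does not depend on the choice of the terminal $t\in W$. We call it the **rank** of $W$. Ranks have two properties.

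(i) *If $W$ contains the terminal $t$ but not the vertex $z$, its rank is at most $Q\,d_G(z,t)$.* Indeed, if the rank is $i$, a shortest path from $z$ to $t$ enters each of $C_t(1),\dots,C_t(i)$, and (c) applies.

(ii) *For every integer $b\ge0$, each vertex $v$ lies in at most $b$ members of rank at most $b$.* For $b\ge H$, this follows from (b). Otherwise, suppose that $v\in C_t(i)$ for some $t$ and some $i\le b$. Then $v$ lies in the $H-b$ members $C_t(b+1),\dots,C_t(H)$, whose ranks exceed $b$. By (b), it lies in only $b$ other members.

Now discard the $H$ members containing $z_1$. Assign each of the remaining $Q\lambda$ members to one of its terminals of highest level. Let $Qp^*_t(v)$ be the number of members which are assigned to $t$ and contain $v$. Then $val(\mathbf p^*)=\lambda$. The number $Q\nabla p^*_t(a)$ is at most the number of members assigned to $t$ which $a$ enters. So (c) gives $load(\mathbf p^*)\le c$; in particular, each $p^*_t$ is a potential.

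A member assigned to a terminal of $Z_j$ is disjoint from $D_j=\{z_1\}\cup Z_{j+1}\cup\dots\cup Z_J$. By (1) and (i), its rank is less than $Q2^j$. By (ii), at most $Q2^j$ such members contain a given vertex. □

The system $\mathbf p^*$ serves only for comparison in the analysis and is never computed.

## 3 Directed Cuts: Treating All Terminals at Once

Suppose that the constraints of $DLP_C$ are priced with multipliers $x\in\mathbb R^A_{\ge0}$. The Lagrangean value of a system is
$$\Phi(x,\mathbf p):=c\cdot x+val(\mathbf p)-x\cdot load(\mathbf p).$$
Maximizing it amounts to one minimum-cost flow problem per terminal. There are two obstacles to a fast algorithm. Each of these problems may involve the whole network, and their solutions together may overload an arc by a factor of $r-1$, which slows down the adjustment of the multipliers.

We overcome both by charging the terminals for the vertices they use. Theorem 3 will ensure that these charges cost little. For fixed $x$, vertex prices $w\in\mathbb R^V_{>0}$ and a set $S\subseteq R_1$, define
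$$F_{S,w}(p):=x\cdot\nabla p+w\cdot p-\sum_{t\in S}p(t).$$
The potentials form a compact set which is closed under pointwise minimum $\wedge$ and maximum $\vee$. Because $s\mapsto s^+$ is convex, we have $\nabla(p\wedge q)+\nabla(p\vee q)\le\nabla p+\nabla q$. So $F_{S,w}$ is submodular, its minimizers are closed under $\wedge$, and there is a pointwise least minimizer $p_{S,w}$. Part (a) of the next lemma is an instance of the monotonicity principle of Topkis [19].

**Lemma 4**

(a) If $S\subseteq S'$ and $w\ge w'$, then $p_{S,w}\le p_{S',w'}$.

(b) $w(supp\,p_{S,w})\le|S|$.

**Proof:** (a) Call the two functions $F,F'$ and their least minimizers $p,p'$. The difference $F-F'$ is linear with nonnegative coefficients. Hence
$$F(p)-F(p\wedge p')\ge F'(p)-F'(p\wedge p')\ge F'(p\vee p')-F'(p')\ge0.$$
So $p\wedge p'$ minimizes $F$, which implies $p\le p'$.

(b) Assume that $p=p_{S,w}$ is not zero, and let $\theta$ be its smallest positive value. Then $q:=(p-\theta)^+$ is a potential with $\nabla q\le\nabla p$. Thus $0\le F_{S,w}(q)-F_{S,w}(p)\le\theta\,(|S|-w(supp\,p))$. □

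The corresponding flow problem is as follows. Replace each arc $a\in A$ by a **free arc** with capacity $x_a$ and cost 0, and a **paid arc** with unlimited capacity and cost $c_a$. For each $v\ne z_1$, add a **supply arc** $[z_1,v]$ with capacity $w_v$ and cost 0.

For $X\subseteq V\setminus\{z_1\}$, the network $\mathcal N_X$ consists of the arcs with head in $X$, where all tails outside $X$ are moved to $z_1$. We write $\mathcal N$ for $\mathcal N_{V\setminus\{z_1\}}$. An **$S$-flow** in $\mathcal N_X$ has net inflow 1 at each vertex of $S\cap X$ and net inflow 0 at the other vertices of $X$. The following consequence of flow duality is proved in the appendix.

**Lemma 5** Let $supp\,p_{S,w}\subseteq X\subseteq V\setminus\{z_1\}$. The minimum cost of an $S$-flow in $\mathcal N_X$ is $-F_{S,w}(p_{S,w})$, and $p_{S,w}$ is an optimal dual solution of this flow problem. It is integral, and given $X$ it can be found by two minimum-cost flow computations on $O(vol(X))$ arcs.

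By Lemma 4, the support computed for a set of terminals contains the supports for all of its subsets. If the prices are proportional to the degrees, its volume is bounded in proportion to the number of terminals. This suggests halving the set of terminals recursively (procedure SPLIT below). For minimum cuts, this recursion is the shrink-wrapping technique of Quanrud [18]; see also Mosenzon [14], and [5] for an earlier use of supply arcs. Here it is applied to potentials.

The recursion bounds the overlap of the supports only on average. To bound it at every vertex, we double the prices of overused vertices. Since supports can only shrink when prices rise, no new vertex becomes overused.

Fix an accuracy $\alpha\le1/4$ such that $1/\alpha$ is an integer, and let $L:=\log(nU/\alpha)$. Let $K$ be the least positive integer with
$$\alpha K\ge2J\log(8eK),$$
and put $\rho:=JK$. Then $K=O(L^2/\alpha)$ and $\rho=O(L^3/\alpha)$. For an empty level $Z_j$, we set $w^j:=0$.

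```
RESPOND(x)
1  forall j with Z_j ≠ ∅ :
2    forall v ∈ V : w^j_v := |Z_j|·deg(v)/(2eK);
3    repeat :
4      SPLIT(Z_j, V \ {z_1}, w^j);
5      Crowded := {v | v ∈ supp p_t for more than K terminals t ∈ Z_j};
6      forall v ∈ Crowded : w^j_v := 2·w^j_v;
7    until Crowded = ∅;
8  return the system (p_t) and the prices w^1, ..., w^J;

SPLIT(S, X, w)
1  p := p_{S,w};        "computed in N_X by Lemma 5"
2  if S = {t} : p_t := p;
3  else :
4    divide S into halves S', S'';
5    SPLIT(S', supp p, w); SPLIT(S'', supp p, w);
```

**Lemma 6** The flow networks used by RESPOND($x$) have $O(eKL^3)$ arcs in total. The result satisfies:

(a) each vertex lies in at most $\rho$ of the supports, and $load(\mathbf p)\le\rho c$;

(b) $\sum_j2^jw^j(V)\le\alpha M$;

(c) $\Phi(x,\mathbf p)\ge\lambda-\alpha M$.

**Proof:** By Lemma 4(a), every call of SPLIT satisfies the assumption of Lemma 5. Consider a level $j$. Prices never fall below their initial values, so Lemma 4(b) gives
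$$vol(supp\,p_{S,w^j})\le2eK|S|/|Z_j|.$$
The sets $S$ at one depth of the recursion are disjoint, so their supports have total volume at most $2eK$. Each support is passed to two calls. Hence one execution of line 4 uses $O(eK\log r)$ arcs.

By Lemma 4(a), a vertex which is crowded in round $i$ of the loop was crowded in all earlier rounds. Its price in round $i$ is therefore at least $2^{i-1}/(2eK)$. By Lemma 4(b), this price is at most 1. So prices are doubled in at most $1+\log(2eK)=O(L)$ rounds. Summing over the $J=O(L)$ levels gives the bound on the number of arcs.

(a) At termination, a vertex lies in at most $K$ supports of each level. Moreover, $\nabla p_t(a)\le c_a$, and $\nabla p_t(a)=0$ unless the head of $a$ lies in $supp\,p_t$.

(b) Initially, $w^j(V)=|Z_j|/K$. In each round, Lemma 4(b) gives
$$K\,w^j(Crowded)\le\sum_{t\in Z_j}w^j(supp\,p_t)\le|Z_j|,$$
so line 6 increases $w^j(V)$ by at most $|Z_j|/K$. In the end, $w^j(V)\le|Z_j|\log(8eK)/K$. By (1), $\sum_j2^jw^j(V)\le2MJ\log(8eK)/K\le\alpha M$.

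(c) For $t\in Z_j$, the potential $p_t$ minimizes $F_{\{t\},w^j}$ for the final prices. Comparing it with $p_t^*$ from Theorem 3, we get
$$p_t(t)-x\cdot\nabla p_t\ \ge\ -F_{\{t\},w^j}(p_t)\ \ge\ p^*_t(t)-x\cdot\nabla p^*_t-w^j\cdot p^*_t.$$
Summing over all terminals and using (b),
$$val(\mathbf p)-x\cdot load(\mathbf p)\ \ge\ \lambda-c\cdot x-\sum_j2^jw^j(V)\ \ge\ \lambda-c\cdot x-\alpha M.\qquad\square$$

## 4 Lower Bounds: A New Primal-Dual Algorithm

We adjust $x$ by the multiplicative weights method (see [1]) and return the scaled average of the responses. A budget of $M$ is distributed over the arcs. An additional index $0$ takes up the unused part of the budget, so that $\lambda$ need not be guessed. Let $A_0:=A\cup\{0\}$ and
$$\tau:=\lceil\rho\ln(2e+1)/\alpha^2\rceil,\qquad\mu:=\alpha/(2eU\rho).$$

```
PD_α(G, R, z_1)
1  compute T, M and the levels Z_1, ..., Z_J;
2  forall a ∈ A_0 : total[a] := 0;
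3  for i := 1 to τ :
4    let π_i be the distribution on A_0 proportional to exp(α·total[a]/ρ);
5    forall a ∈ A :
6      x_i[a] := a nonnegative multiple of μ within μ of M·π_i[a]/c_a;
7    p^i := the system returned by RESPOND(x_i);
8    g_i[0] := 1; forall a ∈ A : g_i[a] := load(p^i)[a]/c_a;
9    forall a ∈ A_0 : total[a] := total[a] + g_i[a];
10 p := (p^1 + ... + p^τ)/τ; Γ := max{total[a] | a ∈ A_0}/τ;
11 lower := val(p)/Γ;
12 return p, Γ, lower;
```

The averaged system satisfies $load(\mathbf p)\le\Gamma c$. By Lemma 1, it defines a feasible dual solution of value *lower*, so $lower\le\lambda$. Because of the index $0$, we have $\Gamma\ge1$.

Consider the running time. There are $\tau=O(L^4/\alpha^3)$ iterations. By Lemma 6, all flow networks together have $O(eL^9/\alpha^4)$ arcs, and each of them has $O(e)$ arcs. Numbers of $O(L)$ bits suffice throughout (see the appendix). Potentials are stored on their supports only, and $\nabla p_t$ is evaluated by scanning the edges incident to $supp\,p_t$. Each vertex lies in at most $\tau\rho=O(L^7/\alpha^4)$ supports of the averaged system. So the reduced costs, which are $c-\Gamma^{-1}\sum_t\nabla\min\{p_t,p_t(t)\}$, can be obtained with $O(e\tau\rho)$ operations. By (F2), the total time is $e^{1+o(1)}\alpha^{-4}L^{O(1)}$.

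For the quality of the bound, let $\Phi_i:=\Phi(x_i,\mathbf p^i)$.

**Lemma 7** $\displaystyle\frac1\tau\sum_{i=1}^\tau\Phi_i\le lower+3\alpha M.$

**Proof:** Put $\gamma_i:=\pi_i\cdot g_i$, and let $\bar\gamma$ be the average of the $\gamma_i$. By Lemma 6(a), all entries of $g_i$ lie in $[0,\rho]$.

The sum $\sum_{a\in A_0}\exp(\alpha\,total[a]/\rho)$ starts at $2e+1$. Since $\exp(s)\le1+(1+\alpha)s$ for $0\le s\le\alpha$, iteration $i$ multiplies it by at most $\exp((1+\alpha)\alpha\gamma_i/\rho)$. In the end, it is at least $\exp(\alpha\tau\Gamma/\rho)$. Taking logarithms,
$$\Gamma\le\frac{\rho\ln(2e+1)}{\alpha\tau}+(1+\alpha)\bar\gamma\le\alpha+(1+\alpha)\bar\gamma.$$
As $\Gamma\ge1$, it follows that $\bar\gamma\ge\frac{1-\alpha}{1+\alpha}\Gamma\ge(1-2\alpha)\Gamma$.

Without the rounding in line 6, the quantity $x_i\cdot(load(\mathbf p^i)-c)$ would equal $M(\gamma_i-1)$. The rounding changes it by at most $2e\cdot\mu\cdot\rho U=\alpha\le\alpha M$. So $\Phi_i\le val(\mathbf p^i)-M(\gamma_i-1)+\alpha M$, and averaging gives
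$$\frac1\tau\sum_i\Phi_i\le\Gamma\big(lower-(1-2\alpha)M\big)+M+\alpha M.$$
The expression in large parentheses is not positive, because $lower\le\lambda\le M/2$ and $\alpha\le1/4$. Hence $\Gamma$ may be replaced by 1, which yields the claim. □

**Theorem 8** Given an undirected network with integer costs between 1 and $U$ and $0<\epsilon<1$, a feasible solution of $DLP_C$ with value
$$lower\ge(1-\epsilon)\,v(LP_C)$$
and its reduced costs can be computed deterministically in time
$$e^{1+o(1)}\,\epsilon^{-4}\,\log^{O(1)}(nU/\epsilon).$$

**Proof:** Run $PD_\alpha$ with $\alpha:=1/\lceil16/\epsilon\rceil$. By Lemma 6(c), every $\Phi_i$ is at least $\lambda-\alpha M$. By Lemma 7, $lower\ge\lambda-4\alpha M\ge(1-16\alpha)\lambda$. □

The analysis does not use any bound on the integrality gap beyond (F1), so every such bound carries over to this algorithm. The gap is at most $1.898$ in general [16], and at most $73/60$ if no two non-terminals are adjacent [10]. Hence the cost of an optimal Steiner tree lies between *lower* and $1.898\cdot lower/(1-\epsilon)$, and $1.898$ can be replaced by $73/60$ for quasi-bipartite networks.

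## 5 Upper Bounds: A Matching Fractional Solution

The multipliers $x_i$ need not be feasible for $LP_C$, since the flows of the terminals may also use paid arcs and supply arcs. We account for these two kinds of arcs in turn.

**Lemma 9** Within the time bound of $PD_\alpha$, one can compute vectors $\hat x\ge0$ and $w^1,\dots,w^J\ge0$ such that $c\cdot\hat x\le\lambda+3\alpha M$, $\sum_j2^jw^j(V)\le\alpha M$, and
$$\hat x(\delta^-(W))+w^j(W)\ge1\qquad\text{for every Steiner cut }W\text{ meeting }Z_j.\tag{2}$$

**Proof:** Choose an iteration $i$ with smallest $\Phi_i$, and let $x$, $(p_t)$ and $(w^j)$ be its multipliers, potentials and prices. By Lemma 7, $\Phi_i\le\lambda+3\alpha M$. The bound on the prices is Lemma 6(b).

For $t\in Z_j$, let $\xi_t\in\mathbb R^A$ be the flow on the paid arcs in an optimal $\{t\}$-flow in $\mathcal N$, with supplies $w^j$. The appendix shows how to find all these vectors by one more pass through the recursion of SPLIT. By Lemma 5,
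$$c\cdot\xi_t=-F_{\{t\},w^j}(p_t)\le p_t(t)-x\cdot\nabla p_t.$$
So $\hat x:=x+\sum_t\xi_t$ costs at most $\Phi_i$. The flow of $t$ carries one unit into every Steiner cut containing $t$, which proves (2). □

It remains to replace the supplies $w^j$ by capacity on real arcs. Near the terminals, they can be delivered cheaply from terminals of higher level. Far from the terminals, this may be too expensive. We therefore cut off the distant vertices and deliver at the boundary whatever could have come from them. To keep the cost small, this is done only at every $k$-th scale, by a shifting argument in the spirit of Borchers and Du [2].

**Lemma 10** Given the vectors of Lemma 9 and an integer $k\ge1$, a feasible solution $x^*$ of $LP_C$ with
$$c\cdot x^*\le(1+4/k)\,c\cdot\hat x+2^k\alpha M$$
can be computed with $O((J+k)(e+n\log n))$ operations.

**Proof:** For an integer $\theta\ge0$, let $B(\theta):=\{v\mid d_G(R,v)\le\theta\}$ and $I(\theta):=\hat x(\delta^-(B(\theta)))$. An arc $a$ enters $B(\theta)$ for at most $c_a$ values of $\theta$, so $\sum_\theta I(\theta)\le c\cdot\hat x$.

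For $j=1,\dots,J+k-1$, choose an integer $\theta_j\in[2^{j-1},2^j)$ minimizing $I$, and put $B_j:=B(\theta_j)$. Since $I$ is a step function with at most $n$ steps, this only requires sorting the vertices by their distance from $R$. We have $\sum_j2^{j-1}I(\theta_j)\le c\cdot\hat x$. So the indices $j$ in some residue class $\mathcal J$ modulo $k$ satisfy
$$\sum_{j\in\mathcal J}2^{j-1}I(\theta_j)\le c\cdot\hat x/k.$$
For each level $i$, let $j(i)$ be the unique element of $\mathcal J$ with $i\le j(i)\le i+k-1$. For $j\in\mathcal J$ and $v\in B_j$, define
$$\sigma^j_v:=\sum_{[u,v]\in A,\ u\notin B_j}\hat x_{uv}+\sum_{i:\ j(i)=j}w^i_v.$$
Obtain $x^*$ from $\hat x$ by adding, for all such $j$ and $v$, the amount $\sigma^j_v$ along a shortest path from $D_j$ to $v$. One shortest path forest for each $j$ suffices for this. By (1), the paths for $j$ are shorter than $2^{j+1}$. So the added cost is at most
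$$\sum_{j\in\mathcal J}2^{j+1}I(\theta_j)+\sum_i2^{i+k}w^i(V)\le\frac4k\,c\cdot\hat x+2^k\alpha M.$$

Now let $W$ be a Steiner cut, $i$ the highest level it meets, and $j:=j(i)$. Then $W\cap D_j=\emptyset$, and $W':=W\cap B_j$ is a Steiner cut meeting $Z_i$. Each path added for $j$ and a vertex of $W'$ enters $W$. Each arc entering $W'$ either enters $W$ or has its tail outside $B_j$. Together with (2), this gives
$$x^*(\delta^-(W))\ge\hat x(\delta^-(W))+\sigma^j(W')\ge\hat x(\delta^-(W'))+w^i(W')\ge1.\qquad\square$$

**Theorem 11** Under the assumptions of Theorem 8, feasible solutions of $LP_C$ and $DLP_C$ whose values have ratio at most $1+\epsilon$ can be computed deterministically in time $2^{O(1/\epsilon)}e^{1+o(1)}\log^{O(1)}(nU)$.

**Proof:** Take $k:=\lceil16/\epsilon\rceil$ and $\alpha:=1/(k2^k)$. By Lemmas 9 and 10 and $M\le4\lambda$,
$$c\cdot x^*\le\big((1+4/k)(1+12\alpha)+4/k\big)\lambda\le(1+10/k)\lambda.$$
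On the other hand, $lower\ge(1-16\alpha)\lambda\ge(1-1/k)\lambda$. The ratio is at most $1+11/(k-1)\le1+\epsilon$. □

## 6 Exact Values: A Quadratic Barrier

In the orthogonal vectors problem, two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ of $N\ge2$ vectors each are given, and the question is whether $a\cdot b=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$. Williams [20] showed that under SETH, this cannot be decided in time $N^{2-\eta}d^{O(1)}$ for any $\eta>0$.

Krauthgamer and Trabelsi [11] encode such questions in maximum flows through layered networks with given capacities. In $LP_C$ the capacities are variables and the network is undirected, so we use additional terminals to force the capacities we need.

We may assume that each $a\in\mathcal A$ has a nonzero product with some vector of $\mathcal B$. This can be tested in time $O(Nd)$, and otherwise the answer is yes. Besides the root, the network has three layers.

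1. The first layer consists of $\mathcal B$ and one more vertex $b^0$. All these vertices are joined to $z_1$ by edges of cost 1.
2. The second layer has a vertex $(j,\sigma)$ whenever $b_j=\sigma$ for some $b\in\mathcal B$. It is joined to all such $b$ by edges of cost 1.
3. The third layer is $R_1$. Its edges have cost 2, and edges to nonexistent vertices are omitted.
   - For $j=1,\dots,d$, a terminal $q_j$ is joined to $(j,0)$ and $(j,1)$.
   - For $b\in\mathcal B$, a terminal $u_b$ is joined to $b^0$ and to all vertices $(j,1-b_j)$.
   - For $a\in\mathcal A$, a terminal $t_a$ is joined to all vertices $(j,1)$ with $a_j=1$.

This network is connected, with $r=2N+d+1$ and $e=O(Nd)$. Put $\lambda_0:=1+d+2(r-1)$.

**Lemma 12** If there is no orthogonal pair, then $\lambda\le\lambda_0+\frac1N$. Otherwise, $\lambda\ge\lambda_0+\frac1{N-1}$.

**Proof:** Call an arc forward if it leads from the root or a layer to the next layer. For $t\in R_1$, let $P(t)$ be the set of first-layer vertices with a forward path to $t$. Since the vectors in $\mathcal B$ are distinct,
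$$P(q_j)=\mathcal B,\qquad P(u_b)=(\mathcal B\setminus\{b\})\cup\{b^0\},\qquad P(t_a)=\{b\in\mathcal B\mid a\cdot b\ne0\}.$$

If there is no orthogonal pair, all these sets have $N$ elements. Give the value $1/N$ to every forward arc into the first two layers, at cost $1+1/N+d$. Each terminal $t$ can now receive $1/N$ along one forward path through each vertex of $P(t)$, because these paths share no arc into the first two layers. Giving the arcs into $t$ the values of this flow costs 2 per terminal. This proves the first claim.

For the second claim, take an optimal solution $x$. Any backward arc $[u,v]$ costs at least as much as a forward path from $z_1$ to $v$, and this path enters every Steiner cut which the arc enters. So we may assume that only forward arcs are used.

The cuts $\{t\}$ show that the arcs into the third layer cost at least $2(r-1)$. The cuts consisting of a terminal $q_j$ and its neighbours show that the arcs into the second layer cost at least $d$. Let $\beta_b$ be the value of $x$ on $[z_1,b]$, and $B$ the sum of these values over the first layer. Then
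$$\lambda\ge B+d+2(r-1).$$

For each $t\in R_1$, the non-root vertices with a forward path to $t$, including $t$ itself, form a Steiner cut. Hence $\beta(P(t))\ge1$. For $t=u_b$, this says $\beta_b\le B-1$. If $a$ belongs to an orthogonal pair, then $P(t_a)$ consists of at most $N-1$ elements of $\mathcal B$. Therefore $1\le(N-1)(B-1)$, that is, $B\ge1+1/(N-1)$. □

**Theorem 13** Assume SETH, and let $\eta>0$. Even for undirected networks with costs 1 and 2, no algorithm computes $v(LP_C)$ in time $O((re)^{1-\eta})$. Moreover, for $\kappa<1/3$, no algorithm computes for every given $\epsilon$ a number between $(1-\epsilon)v(LP_C)$ and $v(LP_C)$ in time $e^{1+o(1)}\epsilon^{-\kappa}$.

**Proof:** By Lemma 12, the value $\lambda$ decides the orthogonal vectors instance, and $re=O(N^2d^2)$. The two bounds in the lemma differ by more than $1/N^2$. So an approximation with $\epsilon:=1/(N^2(\lambda_0+1))$ also decides the instance. Since $1/\epsilon=O(N^3d)$, this would take time $N^{1+3\kappa+o(1)}d^{O(1)}$. □

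Thus, under SETH, an almost-linear time scheme cannot avoid a polynomial dependence on $1/\epsilon$.

## 7 Concluding Remarks

For every fixed accuracy and polynomially bounded integer costs, the directed cut relaxation of an undirected Steiner problem and its dual can be solved in almost-linear time. Under SETH, this is impossible for the exact value. The symmetry of the costs is essential to our argument, and we make no claim for general directed networks.

Three points remain open. First, our results concern the relaxation: the only Steiner tree we construct is the one from (F1). Second, the dependence on $1/\epsilon$ is polynomial for the lower bound but exponential for the primal solution, solely because of Lemma 10. Third, the algorithm has not been implemented, and its worst case parameters are far too large for direct use. Its lower bound is valid for any choice of $K$ and $\tau$, however, so it can be tested with small parameters and an ordinary minimum-cost flow code.

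## References

[1] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[2] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26:857–869, 1997.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023.

[4] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *Proceedings of FOCS*, 2024.

[5] R. Cen, J. Li, D. Nanongkai, D. Panigrahi, K. Quanrud, and T. Saranurak. Minimum cuts in directed graphs via partial sparsification. In *Proceedings of FOCS*, 2021.

[6] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

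[7] C. Chekuri and K. Quanrud. Approximating the Held–Karp bound for metric TSP in nearly-linear time. In *Proceedings of FOCS*, 2017.

[8] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

[9] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.

[10] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *Proceedings of STOC*, 2012.

[11] R. Krauthgamer and O. Trabelsi. Conditional lower bounds for all-pairs max-flow. *ACM Transactions on Algorithms*, 14(4), 2018.

[12] Z. Li, B. Li, and L. C. Lau. On achieving maximum multicast throughput in undirected networks. *IEEE Transactions on Information Theory*, 52(6), 2006.

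[13] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Information Processing Letters*, 27:125–128, 1988.

[14] R. Mosenzon. Almost-optimal approximation algorithms for global minimum cut in directed graphs. arXiv:2512.09080, 2025.

[15] T. Pajor, E. Uchoa, and R. F. Werneck. A robust and scalable algorithm for the Steiner problem in graphs. *Mathematical Programming Computation*, 10:69–118, 2018.

[16] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[17] T. Polzin and S. Vahdati Daneshmand. Primal-dual approaches to the Steiner problem. Technical Report 14/2000, Universität Mannheim, 2000.

[18] K. Quanrud. Approximating directed connectivity in almost-linear time. arXiv:2512.00176, 2025.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

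[20] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[21] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.

## Appendix: Additional Explanations

### Computing least minimizers (section 3)

**Proof of Lemma 5:** An $S$-flow in $\mathcal N_X$ exists, because $G$ is connected and the paid arcs have unlimited capacity. The dual of the flow problem ranges over functions $p:V\to\mathbb R$ which vanish outside $X$ and satisfy $p(v)-p(u)\le c_{uv}$ for all $[u,v]\in A$ with $v\in X$. It maximizes
$$\sum_{t\in S}p(t)-\sum_{[u,v]\in A,\ v\in X}x_{uv}(p(v)-p(u))^+-\sum_{v\in X}w_v\,p(v)^+.$$
Replacing $p$ by $p^+$ preserves feasibility and does not decrease the objective. The nonnegative feasible functions are exactly the potentials with support in $X$, and on them the objective is $-F_{S,w}$. So $p_{S,w}$ is the least nonnegative optimal dual solution, and the minimum cost is as claimed.

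Compute an optimal flow, form its residual network, and add an arc $[v,z_1]$ of cost 0 for each $v\in X$. By complementary slackness, the nonnegative optimal dual solutions are the functions with $p(z_1)=0$ for which $p(v)-p(u)$ is at most the cost of $[u,v]$, for every arc of this network. Such a function exists, so there is no negative cycle. The least one is given by $p(v)=-dist(v,z_1)$, and it is integral.

To find these distances, send one unit from every vertex of $X$ to $z_1$ at minimum cost, with unlimited capacities. Every arc carrying flow lies on a shortest path to $z_1$, in the sense that its cost is the difference of the distances of its ends. So a backward search from $z_1$ along these arcs gives all distances.

Both flow problems have an acyclic optimal solution, so unlimited capacities can be replaced by $n$ when (F2) is applied. □

### Size of the numbers (section 4)

All capacities are multiples of $\mu$ or of $1/(2eK)$, and $1/\mu$ is an integer. We have $x_i[a]\le M+1$. Initial prices are at most $r$, and a price is doubled only while it is at most 1. After scaling by a common denominator, all data of the flow problems are therefore integers of $O(L)$ bits.

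The computed potentials are integers not exceeding $nU$. So $c_a\cdot total[a]$ is an integer of $O(L)$ bits for each arc $a$, and it is stored exactly. The exact distributions $\pi_i$ occur only in the analysis. For line 6 of $PD_\alpha$, it suffices to subtract the largest exponent from all exponents and to evaluate the exponentials to $O(L)$ binary places. This takes time $L^{O(1)}$ per arc.

### Recovering the paid flow (section 5)

An arbitrary optimal flow in $\mathcal N_X$ need not extend to $\mathcal N$, since the vertices outside $X$ may be unable to deliver what it takes from them. We avoid this by never taking more than the flow of the parent call did.

Fix a level and its final prices $w$, and put $X_S:=supp\,p_{S,w}$. For each set $S$ in the recursion of SPLIT, we compute the restriction of some optimal $S$-flow of $\mathcal N$ to the arcs with head in $X_S$. For the whole level, this is done directly in $\mathcal N$.

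Suppose that it has been done for $S$. Let $f$ be the optimal flow, $p:=p_{S,w}$ and $X:=X_S$. By complementary slackness, if an arc $[u,v]$ carries flow, then $p(v)-p(u)$ is at least its cost. For $v\notin X$, this forces cost 0 and $u\notin X$. So no flow leaves $X$, and the restriction of $f$ contains all flow on paid arcs. This restriction is an $S$-flow in $\mathcal N_X$, and it is optimal there by Lemma 5.

Let $S'$ be one of the halves of $S$. Since $X_{S'}\subseteq X$, Lemma 5 shows that optimal $S'$-flows have the same cost in $\mathcal N_X$ as in $\mathcal N$. We claim that some optimal $S'$-flow $g$ in $\mathcal N_X$ satisfies $g\le f$ on all arcs leaving $z_1$.

To see this, choose an optimal $g$ closest to $f$ in the $\ell_1$-norm. Decompose $f-g$ in $\mathcal N_X$ into simple cycles and simple paths from $z_1$ to $S\setminus S'$, all of which use arcs forwards where $f>g$ and backwards where $f<g$. A cycle could be added to $g$ and subtracted from $f$. Both flows are optimal, so it would have cost 0, and adding it would bring $g$ closer to $f$. Hence only paths occur. A simple path starting at $z_1$ cannot use an arc leaving $z_1$ backwards, which proves the claim.

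Such a flow $g$ is found by one computation in $\mathcal N_X$, with the capacities of the arcs leaving $z_1$ lowered to their values under $f$. In $\mathcal N$, these are the arcs entering $X$. Outside $X$, the flow $f$ delivers at cost 0 one unit to each terminal of $S\setminus X$, and the amount $f_a$ to the tail of each arc $a$ entering $X$. By path decomposition, a part of it delivers one unit to each terminal of $S'\setminus X$ and the amounts $g_a\le f_a$. So $g$ is the restriction of an optimal $S'$-flow of $\mathcal N$, whose remaining part need not be computed. We keep the values of $g$ on the arcs with head in $X_{S'}$ and continue.

At the leaves of the recursion, we obtain the vectors $\xi_t$ required in Lemma 9. The networks have the same sizes as those in SPLIT, and no new denominators arise.
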